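# An exact order condition for proximal mediation analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods identify natural direct and indirect effects from two proxies of an unmeasured confounder. When the confounder has $d_u$ categories, they require at least $d_u$ categories of each proxy. We determine how far this requirement can be lowered under the same exchangeability and exclusion assumptions. Let the exposure-inducing proxy, the outcome-inducing proxy and the mediator have $d_z,d_w,d_m\ge2$ categories. Let the outcome be binary, and allow the outcome-inducing proxy to affect it. Then the mediation functional is identified at almost every law if and only if $d_z\ge d_u$ and either
$$d_u\le\lceil (d_w-1)(d_m-1/2)\rceil\qquad\text{or}\qquad(d_u,d_w,d_m)=(4,3,2).$$
Part of this range is reached neither by confounding bridge functions nor by decomposing the two exposure arms separately. We also give the exact condition for randomised trials, and for outcome-inducing proxies that do not affect the outcome.

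## 1 Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are usually identified by assuming that all confounders are measured. Building on Miao et al. (2018), Dukes et al. (2023) showed that two proxies $Z$ and $W$ can stand in for an unmeasured confounder $U$. For categorical variables, their Example 2 records the order condition $\min(d_z,d_w)\ge d_u$. It reappears in recent extensions (Zhang et al., 2026). The condition is demanding, since a confounder with several components has many categories.

To allow for a mediator $M$, Dukes et al. add exclusion restrictions that are not needed for a total effect. These make $Z$, $W$ and $M$ mutually independent given $U$ and the exposure, so the mediator is itself a third measurement of $U$. The value of a third measurement is well known (Kruskal, 1977; Hu and Schennach, 2008; Allman et al., 2009). It has been used for causal effects by Kuroki and Pearl (2014), Deaner (2023), Guo et al. (2025, 2026) and Saha et al. (2026).

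These methods, in the present setting, decompose a three-way array in each exposure arm and then use $W$ to match labels between arms. When $d_z\ge d_u$, Kruskal's theorem covers $d_u\le d_w+d_m-2$. Results on generic uniqueness also cover $d_u\le(d_w-1)(d_m-1)$, and beyond these two ranges a single array is not generically unique over the complex numbers (Chiantini and Ottaviani, 2012; Bocci et al., 2014, §8). With a binary mediator, neither bound improves on $d_u\le d_w$. Sørensen and De Lathauwer (2015) give sufficient conditions for arrays that share a factor, as ours do. We know of no exact threshold for two such arrays, or for the mediation functional.

In this work we find the exact order condition. The two arms together can determine the confounder even when each alone admits a continuum of decompositions. With a binary mediator, the number of latent categories that can be handled grows like $3d_w/2$. We also prove a matching impossibility result. It concerns the mediation functional itself, which could in principle be identified when the latent law is not. Our geometric argument extends the trisecant-lemma argument for one array (Chiantini and Ciliberto, 2006; Bocci et al., 2014) to a coupled pair.

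## 2 Generic identification of the mediation functional

### 2.1 Preliminaries

Let $A$ be a binary exposure and $Y$ an integrable outcome, with potential values $M(a)$ and $Y(a,m)$. We work within one level of the measured covariates. The variables $U,Z,W,M$ have $d_u,d_z,d_w,d_m\ge2$ categories. The target is $\psi=E[Y\{1,M(0)\}]$, which together with $E\{Y(0)\}$ and $E\{Y(1)\}$ gives the natural effects. The following are the assumptions of Dukes et al., required for all $a,a^*,m$.

**Assumption 1** (Consistency and positivity). $M=M(A)$ and $Y=Y(A,M)$. Also $\Pr(A=a\mid U)>0$ and $\Pr(M=m\mid A,U)>0$.

**Assumption 2** (Latent exchangeability).
1. $Y(a,m)\perp A\mid U$ and $M(a)\perp A\mid U$.
2. $Y(a,m)\perp M(a)\mid A=a,U$ and $Y(a,m)\perp M(a^*)\mid U$.

**Assumption 3** (Proxies).
1. $Z\perp Y(a,m)\mid A,M(a),U$ and $Z\perp M(a)\mid A,U$.
2. $W\perp M(a)\mid U$ and $W\perp(A,Z)\mid M(a),U$.

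Define the vectors
$$g_{au}(z)=\Pr(Z=z,A=a,U=u),\quad f_u(w)=\Pr(W=w\mid u),\quad v_{au}(m)=\Pr(M=m\mid A=a,u).$$
We call $x_u=(f_u,v_{0u},v_{1u})$ the *profile* of category $u$, and write $x=(x_1,\dots,x_{d_u})$. Put $\pi_u=\Pr(U=u)$ and $\bar\mu_a(u,m)=E(Y\mid u,A=a,m)$. Under Assumptions 1–3,
$$\psi=\sum_{u,m}\pi_u\,v_{0u}(m)\,\bar\mu_1(u,m),\tag{1}$$
$$T_a(z;w,m):=\Pr(Z=z,A=a,W=w,M=m)=\sum_u g_{au}(z)f_u(w)v_{au}(m).\tag{2}$$
The completeness condition of Dukes et al. for $Z$ takes the following form.

**Assumption 4** (Completeness). For $a=0,1$, the matrix $G_a$ with columns $g_{au}$ has full column rank.

For impossibility results we use the model $\Theta$ in which $Y$ is binary and
$$\Pr(Y=1\mid u,a,z,w,m)=\mu_a(u,w,m).$$
Its parameter is $\theta=(g,x,\mu)$, with all probabilities strictly between 0 and 1 and otherwise unrestricted. Each $\theta$ is generated by a structural equation model with independent errors that satisfies Assumptions 1–3. In it $Z$ may affect $A$ and $W$ may affect $Y$. This is the diagram that Dukes et al. assume in their data analysis.

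The *identified set* $\mathcal I(\theta)$ consists of the values $\psi(\theta')$ for those $\theta'$ in the model with the same observed law as $\theta$. We say that $\psi$ is *generically identified* if $\mathcal I(\theta)$ is a single point for Lebesgue-almost every $\theta$.

### 2.2 The order condition

Define
$$\Delta=(d_w-1)(2d_m-1)-2(d_u-1).$$
Then $\Delta>0$ is the same as $d_u\le\lceil(d_w-1)(d_m-1/2)\rceil$. The order condition is
$$\Delta>0\qquad\text{or}\qquad(d_u,d_w,d_m)=(4,3,2).\tag{3}$$

**Theorem 2.1.** *Suppose that (3) holds. There is a proper algebraic subset of the values of $x$ with the following property. Take any law that satisfies Assumptions 1–4 and has $x$ outside this subset. Take a second law that satisfies Assumptions 1–3 and has the same observed distribution. Suppose that the second law either has at most $d_u$ latent categories, or satisfies Assumption 4 with any number of categories. Then the two laws have the same $\psi$, $E\{Y(0)\}$ and $E\{Y(1)\}$.*

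No bridge function is assumed, the outcome need not be binary, and $d_u$ need not be known. The next result shows that the theorem cannot be extended to any other numbers of categories.

**Theorem 2.2.** *In the model $\Theta$, exactly one of the following cases occurs.*

1. *If $d_z\ge d_u$ and (3) holds, then $\psi$ is generically identified.*
2. *If $d_z<d_u$ or $\Delta<0$, then $\mathcal I(\theta)$ contains a nondegenerate interval for almost every $\theta$.*
3. *If $d_z\ge d_u$, $\Delta=0$ and $(d_u,d_w,d_m)\ne(4,3,2)$, then $\mathcal I(\theta)$ is finite for almost every $\theta$. It has more than one point on a set of positive measure.*

*When $d_z\ge d_u$, the competing laws in cases 2 and 3 can be chosen to satisfy Assumption 4.*

All proofs are in the Appendix. The idea is that $T_a$ reveals the span of the matrices $f_u\otimes v_{au}$. This confines a candidate $f$ to a subset of codimension $c=(d_w-1)d_m-d_u+1$ in a simplex of dimension $d_w-1$. A parameter count suggests that one arm excludes spurious candidates when $c>d_w-1$. Since $f$ is common to the arms, two arms need only $2c>d_w-1$.

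**Table 1.** Largest $d_u$ covered when $d_z\ge d_u$. The last two columns are exact.

| $(d_w,d_m)$ | Bridge functions | Kruskal | One arm at a time | Theorem 2.2 | Trial (Theorem 2.3) |
|---|---|---|---|---|---|
| (2, 2) | 2 | 2 | 2 | 2 | 3 |
| (3, 2) | 3 | 3 | 3 | 4 | 4 |
| (4, 2) | 4 | 4 | 4 | 5 | 6 |
| (10, 2) | 10 | 10 | 10 | 14 | 18 |
| (3, 3) | 3 | 4 | 4 | 5 | 8 |
| (10, 3) | 10 | 11 | 18 | 23 | 36 |

When $d_w<d_u\le d_z$, none of the three strategies of Dukes et al. applies at almost every $\theta$. Two of them need an outcome bridge, which would require $\bar\mu_1(\cdot,m)$ to lie in the span of $d_w$ given vectors in $\mathbb R^{d_u}$. The third needs $W$ to be complete. Moreover, if $d_w<d_u$ and $M$ is not recorded, then even $E\{Y(1)\}$ is unidentified at almost every $\theta$; see the end of the Appendix. In case 1 with $d_w<d_u$, recording the mediator is therefore what identifies the total effect.

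**Example 1** (Two conics). Let $(d_u,d_w,d_m)=(4,3,2)$ and let Assumptions 1–4 hold. Suppose that any three of the $f_u$ are linearly independent. Suppose also that, within each arm, the four probabilities $t_u=\Pr(M=1\mid A=a,u)$ are distinct. Write $f_4=\sum_{i\le3}\gamma_if_i$, and write a candidate as $f=\sum_{i\le3}\xi_i\gamma_if_i$.

The equation $f\otimes(1,t)=\sum_u\lambda_uf_u\otimes(1,t_u)$ implies $\xi_i(t-t_i)=\lambda_4(t_4-t_i)$ for $i=1,2,3$. Eliminating $t$ and $\lambda_4$ gives
$$(t_4-t_1)(t_3-t_2)\,\xi_2\xi_3+(t_4-t_2)(t_1-t_3)\,\xi_3\xi_1+(t_4-t_3)(t_2-t_1)\,\xi_1\xi_2=0.$$
This is a nonsingular conic through $f_1,\dots,f_4$, determined by the cross-ratio of $t_1,\dots,t_4$. If the two arms have different cross-ratios, their conics meet in these four points only. Also $f=f_u$ forces $t=t_u$, and the four tensors in each arm are independent. The proof of Theorem 2.1 then identifies $\psi$.

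The probabilities $(0.1,0.2,0.3,0.4)$ in one arm and $(0.2,0.3,0.4,0.8)$ in the other are an instance. In contrast, the conics coincide if the effect of $A$ on $M$ is a constant risk difference, risk ratio or odds ratio across the categories of $U$.

### 2.3 Alternative designs

Dukes et al. also consider randomised trials with unmeasured mediator-outcome confounding. Let $\Theta_{\rm rct}\subset\Theta$ be the submodel in which $A$ is independent of $(U,Z,W)$, with a fixed assignment probability. In this subsection, identified sets and Lebesgue measure refer to the model named in the theorem.

**Theorem 2.3.** *In $\Theta_{\rm rct}$, $\psi$ is generically identified if and only if $d_z\ge d_u$ and either $d_u\le2(d_w-1)(d_m-1)$, or $d_w=2$ and $d_u=2d_m-1$.*

In a trial the arms can be stacked into one array, so sufficiency follows from the known single-array results. The new part is necessity for $\psi$.

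The requirement $d_z\ge d_u$ arises because $W$ may affect $Y$. Let $\Theta_{\rm ex}$ be the model in which $Y$ takes $d_y\ge2$ given real values and $Y\perp(Z,W)\mid U,A,M$. Its laws are
$$\Pr(u,a,m,y)\Pr(w\mid u)\Pr(z\mid u,a),$$
with positive and otherwise unrestricted factors.

**Theorem 2.4.** *Suppose that $d_md_y\ge d_u$. In $\Theta_{\rm ex}$, $\psi$ is generically identified if and only if*
$$d_u\le\lceil(d_w-1)(d_z-1/2)\rceil\qquad\text{or}\qquad(d_u,d_w,d_z)=(4,3,2).$$

Both proxies may now have on the order of $\sqrt{d_u}$ categories. With a sufficiently rich outcome, two ten-category proxies handle 86 latent categories and no more.

## 3 Likelihood inference

Suppose that we observe $n$ independent copies of $(Z,A,W,M,Y)$. Let $\hat\theta$ maximise the likelihood over the closure of $\Theta$, with $d_u$ given, and let $I(\theta)$ be the Fisher information.

**Theorem 3.1.** *In case 1 of Theorem 2.2, for almost every $\theta$, the matrix $I(\theta)$ is nonsingular and*
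$$\sqrt n\{\psi(\hat\theta)-\psi(\theta)\}\to N\{0,\nabla\psi^TI(\theta)^{-1}\nabla\psi\}$$
*in distribution. The deviance against the saturated multinomial model converges to a chi-squared distribution with*
$$d_u\Delta+2(d_z-d_u)(2d_wd_m-d_u)$$
*degrees of freedom, interpreted as a point mass at zero if this number is zero.*

When $d_z=d_u$, the slack $\Delta$ is thus the number of testable restrictions per latent category. If all variables are binary, there are two restrictions in total.

## 4 Discussion

The order conditions above are exact, but they are generic statements about a confounder with finitely many categories. Example 1 shows that the extra range relies on heterogeneity in the effect of the exposure on the mediator, which common parametric models exclude. The limits in Theorem 3.1 are pointwise, and we make no claim about precision near exceptional laws. We have not given a multiply robust estimator, or an algorithm guaranteed to find $\hat\theta$ efficiently. Confidence sets that remain valid near exceptional laws would be a useful next step.

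## Appendix

Throughout, $K=d_u$ and $e_K$ is the last standard basis vector of $\mathbb R^K$. "Generic" means outside a proper algebraic subset, whose real points form a null set. The sets of parameters with the identification properties in our theorems are semialgebraic, by the Tarski–Seidenberg theorem. They are therefore measurable, and Fubini's theorem applies to them.

### Derivation of the array representation

Assumption 3.2 gives $W\perp\{A,Z,M(a)\}\mid U$ for each $a$. Restricting to the event $A=a$ and using consistency gives $W\perp(A,Z,M)\mid U$. In the same way, Assumption 3.1 gives $Z\perp M\mid A,U$ and $Z\perp Y\mid A,M,U$. These imply (2) and
$$E\{Y\,1(Z=z,A=a,M=m)\}=\sum_ug_{au}(z)N_a(u,m),\qquad N_a(u,m)=v_{au}(m)\bar\mu_a(u,m).\tag{4}$$
Equation (1) is the mediation formula conditional on $U$, as derived in the proof of Theorem 2.1 of Dukes et al. Likewise, $E\{Y(a)\}=\sum_{u,m}\pi_uN_a(u,m)$.

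### Profiles compatible with given spans

Fix $p,r\ge1$, $K\ge2$ and $J\in\{1,2\}$. A profile is now a point $(f,v_1,\dots,v_J)$ of the complex variety $V=\mathbb P^p\times(\mathbb P^r)^J$. Let $\mathcal P$ be a nonempty open set of real profiles. Their vectors are normalised to have total mass one, where total mass is a fixed real linear functional on each factor.

For $x\in V^K$, let $L_j$ be the span of the tensors $f_u\otimes v_{ju}$, $u\le K$. Let $\Sigma(x)$ be the set of profiles $x'=(f,v_1,\dots,v_J)$ for which there are coefficients with
$$f\otimes v_j=\sum_{u\le K}\lambda_{ju}\,f_u\otimes v_{ju}\qquad(j\le J).\tag{5}$$
For normalised profiles, $\sum_u\lambda_{ju}=1$. Put
$$N=(p+1)(r+1),\qquad c=p(r+1)-K+1,$$
so that $N-K=c+r$. When $c\geq1$, put $D=\binom{c+r}{r}^J$.

**Proposition A.1.**

*(a) Suppose that $Jc\ge p$. For generic $x$, each $L_j$ has dimension $K$ and $\Sigma(x)$ is finite. If $Jc>p$, or if $Jc=p$ and $D=K$, then $\Sigma(x)=\{x_1,\dots,x_K\}$ for generic $x$.*

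*(b) Suppose that $Jc=p$ and $D>K$. For every $x$ in some nonempty open subset of $\mathcal P^K$, there is $x'\in\Sigma(x)\cap\mathcal P$ with $x'\ne x_K$ and $\lambda_{jK}>0$ for all $j$.*

*(c) Suppose that $Jc<p$. For almost every $x\in\mathcal P^K$, after relabelling, there is a continuous path $x'(t)\in\Sigma(x)\cap\mathcal P$ with continuous coefficients $\lambda_j(t)$. It satisfies $x'(0)=x_K$, $\lambda_j(0)=e_K$, and $x'(t)\ne x_K$ for small $t>0$.*

*Proof.* **Step 1: a dimension count.** Suppose that $Jc\ge p$, so $c\ge1$ and $K<N$. We work with vector representatives. Let $\Omega_0$ be the Zariski-open set on which:

- any $\min(K,p+1)$ of the $f_u$ are independent;
- for each $j$, the $v_{ju}$ are pairwise non-proportional;
- each $L_j$ has dimension $K$.

Each condition can be met, the last by taking distinct basis tensors. Hence $\Omega_0$ is nonempty.

Take a solution of (5), and let $S_j$ be the support of $\lambda_j$. If $|S_j|\le p+1$, the $f_u$ with $u\in S_j$ are independent. The rank of the right side of (5) is then the dimension of the span of the corresponding $v_{ju}$. This rank is one, so $|S_j|=1$. Thus either $|S_j|=1$ or $|S_j|\ge p+2$.

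Let a bar denote reduction modulo $f$. Then
$$\sum_{u\in S_j}\lambda_{ju}\,\bar f_u\otimes v_{ju}=0\quad\text{in }(\mathbb C^{p+1}/\mathbb Cf)\otimes\mathbb C^{r+1}.\tag{6}$$
If $|S_j|\ge p+2$, the $\bar f_u$ with $u\in S_j$ span the quotient, even after one is removed. For fixed $f$, $\lambda_j$ and $(f_u)$, equation (6) then imposes $p(r+1)$ independent linear conditions on $(v_{ju})_u$.

First suppose that $f$ is proportional to some $f_s$. The term $u=s$ vanishes from (6), and the other coefficients have at most $K-2$ parameters up to scale. So the $x$ that admit such a solution with some $|S_j|\ge p+2$ have codimension at least $p(r+1)-(K-2)>0$. For all other $x$, every $S_j$ equals $\{s\}$, and $x'=x_s$.

Next suppose that $f$ is proportional to no $f_s$. Then every $|S_j|\ge p+2$. For given supports, consider the tuples $(x,f,\lambda_1,\dots,\lambda_J)$ that satisfy (6), with $f$ and each $\lambda_j$ taken up to scale. They form a set of dimension at most
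$$\dim\Omega_0+p+\sum_j(|S_j|-1)-Jp(r+1)=\dim\Omega_0+(p-Jc)-\sum_j(K-|S_j|).$$
Project this set onto $x$, and note that $\lambda_j$ determines $v_j$. If $Jc>p$, a generic $x$ has no additional profile. If $Jc=p$, a generic $x$ has finitely many, and each has all its coefficients $\lambda_{ju}$ nonzero. Let $\Omega\subset V^K$ be a nonempty Zariski-open set on which these conclusions hold.

**Step 2: the boundary $Jc=p$.** Let $\Phi(x)=(L_1,\dots,L_J)$, a point of the product of Grassmannians $\mathrm{Gr}(K,N)^J$. The source and target of $\Phi$ are irreducible, with dimensions
$$K(p+Jr)\quad\text{and}\quad JK(c+r),\tag{7}$$
which are equal. Since $\Phi(x)$ determines $\Sigma(x)$, the fibres of $\Phi$ on $\Omega$ are finite. So $\Phi(\Omega)$ contains a nonempty Zariski-open set.

We next construct subspaces all of whose compatible profiles are real. We use a system of products of linear forms, as in Morgan and Sommese (1987). For $j\le J$ and $i\le c+r$, choose real linear forms $\alpha_{ji}$ on $\mathbb C^{p+1}$ and $\beta_{ji}$ on $\mathbb C^{r+1}$. Require any $p+1$ of the $\alpha$'s to be independent, and likewise any $r+1$ of the $\beta$'s with the same $j$. Consider the equations
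$$\alpha_{ji}(f)\,\beta_{ji}(v_j)=0\qquad(j\le J,\ i\le c+r).$$

For each $j$, at most $r$ of the $\beta$'s vanish, so at least $c$ of the $\alpha$'s do. In total at most $p=Jc$ of the $\alpha$'s vanish. Hence, for each $j$, exactly $c$ of the $\alpha$'s and the complementary $r$ of the $\beta$'s vanish. Each such choice gives one solution, so there are exactly $D$ solutions and all are real.

At a solution, exactly one factor of each equation vanishes, and the vanishing forms are independent. The Jacobian is therefore nonsingular. In particular, the forms $\alpha_{ji}\otimes\beta_{ji}$ with the same $j$ are independent, and their common kernel $L_j^*$ has dimension $K$.

A real projective transformation can move any finite set of real points into any given nonempty open set. Applying one to each factor of $V$, we may assume that all $D$ solutions lie in $\mathcal P$.

By the implicit function theorem and the compactness of $V$, the point $(L_j^*)$ has a real neighbourhood $\mathcal U$ with the following property. Each member of $\mathcal U$ has exactly $D$ compatible complex profiles, all in $\mathcal P$ and varying continuously. The set $\mathcal U$ is Zariski dense, so it meets $\Phi(\Omega)$. If $\Phi(x)\in\mathcal U$, each $x_u$ is one of these $D$ profiles. Hence
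$$\mathcal O=\{x\in\mathcal P^K:\dim L_j=K\text{ for all }j,\ \Phi(x)\in\mathcal U\}$$
is nonempty and open, and so is $\mathcal O\cap\Omega$.

If $D=K$, no $x\in\mathcal O\cap\Omega$ has an additional profile. The set of $x$ that have one is constructible and misses this Zariski-dense set. It therefore lies in a proper algebraic subset. This completes (a).

If $D>K$, take $x\in\mathcal O\cap\Omega$ and an additional profile $x_{K+1}\in\mathcal P$. By Step 1 there are real relations
$$\sum_{u\le K+1}\delta_{ju}f_u\otimes v_{ju}=0$$
with all coefficients nonzero. Since $\sum_u\delta_{ju}=0$, both signs occur for each $j$.

We claim that two indices have opposite signs for every $j$. This is immediate for $J=1$. For $J=2$, the sign patterns form a subset of $\{+,-\}^2$ that projects onto both coordinates. If it has two elements, they are opposite. If it has three or more, it contains an opposite pair.

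Relabel the two indices as $K$ and $K+1$. The first $K$ tensors still span each $L_j$, so the relabelled configuration lies in $\mathcal O$. With $x'=x_{K+1}$ we have $\lambda_{jK}=-\delta_{jK}/\delta_{j,K+1}>0$. These inequalities persist in a neighbourhood, which proves (b).

**Step 3: $Jc<p$.** If $K\ge N$, each $L_j$ is generically the whole space. Take any path leaving $x_K$. A fixed right inverse of the map from coefficients to tensors gives continuous coefficients that start at $e_K$.

If $K<N$, the first dimension in (7) exceeds the second. The map $\Phi$ is rational in charts, so its rank is constant near almost every real $x$. By the constant rank theorem, the fibre through such an $x$ contains a smooth curve with nonzero velocity at $x$. Some profile has nonzero velocity along this curve. Label it $K$ and take its path as $x'(t)$. The coefficients are unique and continuous, which proves (c). ∎

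We apply the proposition with $p=d_w-1$ and the following choices.

| Model | $J$ | $r$ | Vectors $v$ | Vectors $g$ |
|---|---|---|---|---|
| $\Theta$ | 2 | $d_m-1$ | law of $M$ given $(a,u)$ | $\Pr(Z=\cdot,a,u)$ |
| $\Theta_{\rm rct}$ | 1 | $2(d_m-1)$ | the pair $(v_{0u},v_{1u})$ | $\Pr(Z=\cdot,u)$ |
| $\Theta_{\rm ex}$ | 2 | $d_z-1$ | law of $Z$ given $(a,u)$ | $\Pr\{(M,Y)=\cdot,a,u\}$ |

When $J=2$, the index $j$ is the arm $a$. In the trial, $(v_{0u},v_{1u})$ lies in the $(2d_m-1)$-dimensional space of pairs with equal sums, and the common sum is its total mass. There $g_{au}=\Pr(A=a)g_u$, and we write $\lambda_0=\lambda_1$ for the single coefficient vector. In each model, $\mathcal P$ is the set of strictly positive profiles.

### Exchanging a latent category

Let $x\in\mathcal P^K$. Suppose that $x'=(f',v_0',v_1')\in\mathcal P$ satisfies (5), with $x'\ne x_K$ and $\lambda_{0K},\lambda_{1K}>0$. Define $\theta'$ from $\theta$ by replacing $x_K$ with $x'$ and setting
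$$g'_{aK}=g_{aK}/\lambda_{aK},\qquad g'_{au}=g_{au}-\lambda_{au}g'_{aK}\quad(u<K).\tag{8}$$
In $\Theta$ and $\Theta_{\rm rct}$, also set
$$\mu'_a(K,w,m)=\frac{\sum_u\lambda_{au}f_u(w)v_{au}(m)\mu_a(u,w,m)}{f'(w)v'_a(m)}.\tag{9}$$
All other parameters are unchanged.

Since $\sum_u\lambda_{au}=1$, total mass is preserved. Equation (8) preserves the rank of $G_a$ and, in the trial, the randomisation. So $\theta'$ lies in the model whenever its probabilities are strictly between 0 and 1. Substituting (5) and (9) shows that $\theta'$ and $\theta$ then have the same observed law.

**Lemma A.2.** *In $\Theta$ and $\Theta_{\rm rct}$, assume that the likelihood ratios $\rho_u(m)=v_{0u}(m)/v_{1u}(m)$, $u\le K$, are pairwise non-proportional, as they are for generic $x$. In each of the three models, fix $x$, $x'$ and $\lambda$ as above. Then $\psi(\theta')\ne\psi(\theta)$ for almost all values of the remaining parameters for which $\theta'$ lies in the model.*

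*Proof.* First take $\Theta$ or $\Theta_{\rm rct}$, and fix $g$. The quantities $C_u(w,m)=f_u(w)v_{1u}(m)\mu_1(u,w,m)$ range over an open set as $\mu_1$ varies. By (1), $\psi(\theta)=\sum_{u,w,m}\pi_u\rho_u(m)C_u(w,m)$. Write $\rho'=v'_0/v'_1$. By (9),
$$\psi(\theta')-\psi(\theta)=\sum_{u,w,m}\kappa_u(m)C_u(w,m),$$
where
$$\kappa_K=\pi'_K\lambda_{1K}\rho'-\pi_K\rho_K,\qquad\kappa_u=(\pi'_u-\pi_u)\rho_u+\pi'_K\lambda_{1u}\rho'\quad(u<K).$$

Suppose that every $\kappa_u$ is zero. The equation for $\kappa_K$ makes $\rho'$ a positive multiple of $\rho_K$. Since $\rho_u$ and $\rho_K$ are linearly independent, the other equations give $\lambda_{1u}=0$ for $u<K$. Then (5) gives $f'=f_K$ and $v'_1=v_{1K}$. Since $\rho'\propto\rho_K$, normalisation gives $v'_0=v_{0K}$. This contradicts $x'\ne x_K$. So the difference is a nonzero linear function of $\mu_1$.

Now take $\Theta_{\rm ex}$. The difference is a rational function of $g$, so it suffices to show that it is not identically zero. Put
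$$h_{au}(m)=\sum_yg_{au}(m,y),\qquad n_u(m)=\sum_yy\,g_{1u}(m,y).$$
For fixed $h$, the array $n$ ranges over an open set. We have
$$\psi=\sum_{u,m}\eta_u(m)n_u(m),\qquad\eta_u(m)=\frac{\pi_uh_{0u}(m)}{h_{1u}(m)\sum_{m'}h_{0u}(m')}.$$

By (8), for $u<K$ the coefficient of $n_u(m)$ in $\psi(\theta')$ is $\eta'_u(m)$. If the difference vanishes identically, then $\eta'_u=\eta_u$. With $s_a=\lambda_{au}/\lambda_{aK}$, this requires
$$\frac{1-s_0\,h_{0K}(m)/h_{0u}(m)}{1-s_1\,h_{1K}(m)/h_{1u}(m)}$$
to be constant in $m$, identically in $h$. The ratios $h_{aK}(m)/h_{au}(m)$ vary freely and $d_m\ge2$, so $s_0=s_1=0$. This holds for every $u<K$, which gives $x'=x_K$, a contradiction. ∎

**Lemma A.3.** *In each of the three models, the following hold.*

*(a) If $Jc<p$, then $\mathcal I(\theta)$ contains a nondegenerate interval for almost every $\theta$.*

*(b) If $Jc=p$ and $D>K$, then $\mathcal I(\theta)$ has more than one point on a set of positive measure.*

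*Proof.* (a) Fix $x$ as in Proposition A.1(c) and Lemma A.2. The exchanges along the path give a continuous curve $\theta(t)$ with $\theta(0)=\theta$. It stays in the model for small $t$ and has a constant observed law. Apply Lemma A.2 at $t=1/k$ for all large integers $k$. Outside a countable union of null sets of the remaining parameters, $\psi\{\theta(t)\}$ is nonconstant on every initial segment. Its range then contains an interval.

(b) Fix a generic $x$ in the open set of Proposition A.1(b). The values in (8) are positive if the $g_{aK}$ are small enough relative to the other $g_{au}$. Where $\mu$ is a parameter, the values in (9) lie in $(0,1)$ if all of $\mu$ is close enough to $1/2$. So $\theta'$ lies in the model for a nonempty open set of the remaining parameters. Apply Lemma A.2.

In both cases, Fubini's theorem finishes the proof. ∎

### Proof of Theorem 2.1

With $J=2$ and $r=d_m-1$, we have $2c-p=\Delta$. If $\Delta=0$, then $K=1+2cr+c$. Since $\binom{c+r}{r}\ge1+cr$,
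$$D-K\ge c^2r^2-c\ge0.\tag{10}$$
Equality forces $c=r=1$, and in that case $D=K=4$. This is $(d_u,d_w,d_m)=(4,3,2)$. Under (3), Proposition A.1(a) therefore gives $\dim L_a=K$ and $\Sigma(x)=\{x_1,\dots,x_K\}$ for generic $x$.

Let $B_a$ be the matrix with rows $f_u\otimes v_{au}$. By (2), $T_a=G_aB_a$. So $T_a$ has rank $K$ and row space $L_a$.

Mark the quantities of the second law with primes, so that $T_a=G'_aB'_a$. The matrix $G'_a$ has full column rank, either by assumption or because it has at most $K$ columns. Multiplying by a left inverse shows that every row of $B'_a$ lies in $L_a$. Every profile of the second law is therefore one of $x_1,\dots,x_K$.

Hence $B'_a=QB_a$ for a zero-one matrix $Q$ with a single one in each row, and $Q$ is the same in both arms. Since $B_a$ has full row rank, $G_a=G'_aQ$. By (4),
$$G'_aN'_a=G_aN_a=G'_aQN_a,$$
so $N'_a=QN_a$.

The second law thus splits each category $u$ into categories that have total probability $\pi_u$ and the same $v_{au}$ and $\bar\mu_a(u,\cdot)$. The values of $\psi$ and $E\{Y(a)\}$ are unchanged. ∎

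### Proof of Theorem 2.2

Case 1 follows from Theorem 2.1, since Assumption 4 holds almost everywhere when $d_z\ge d_u$.

In case 2, $\Delta<0$ is covered by Lemma A.3(a). Suppose instead that $d_z<d_u$, and choose $\delta\ne0$ with $G_1\delta=0$. Fix a cell $(w,m)$, and for each $u$ add $t\delta_u/\{f_u(w)v_{1u}(m)\}$ to $\mu_1(u,w,m)$. For small $t$ this stays in the model and leaves the observed law unchanged. It changes $\psi$ by
$$t\sum_u\pi_u\delta_u\,v_{0u}(m)/v_{1u}(m).$$
For fixed $g$ and $(v_{1u})$, the sum is nonzero for almost all $(v_{0u})$.

In case 3, (10) gives $D>K$, and Lemma A.3(b) applies. For finiteness, the rank argument in the previous proof shows that all profiles of a competing $\theta'$ lie in $\Sigma(x)$. This set is finite for generic $x$. Given the profiles, $B'_a$ has full row rank, so $T_a$ determines $G'_a$. Then (4) determines $N'_a$, and hence $\psi(\theta')$.

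The last assertion holds because (8) preserves rank. ∎

### Proof of Theorem 2.3

Place the matrices $T_a/\Pr(A=a)$ side by side. The result is $GB$, where $G$ has columns $g_u$ and $B$ has rows $f_u\otimes(v_{0u},v_{1u})$. Here $J=1$, $r=2(d_m-1)$ and $c-p=pr+1-K$.

On the boundary $K=pr+1$,
$$D=\binom{p+r}{r}=\sum_{i\ge0}\binom pi\binom ri\ge1+pr=K,$$
with equality exactly when $\min(p,r)=1$. As $r\ge2$, this means $d_w=2$ and $K=2d_m-1$.

Under the stated condition, Proposition A.1(a) applies, and the proof of Theorem 2.1 goes through with $GB$ in place of $G_aB_a$. If $d_z<d_u$, the perturbation of $\mu_1$ in the proof of Theorem 2.2 stays within $\Theta_{\rm rct}$. Lemma A.3 covers every other case. ∎

### Proof of Theorem 2.4

The observed law in arm $a$ is $\sum_ug_{au}(m,y)f_u(w)v_{au}(z)$. Since $d_md_y\ge K$, both matrices $G_a$ have rank $K$ almost everywhere. The calculation (10) holds with $r=d_z-1$.

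Under the stated condition, the argument for Theorem 2.1 gives $B'_a=QB_a$ and $G_a=G'_aQ$. Here $Q$ is a permutation matrix, since both laws have $K$ categories and $B'_a$ has rank $K$. The whole law is thus determined up to relabelling. Lemma A.3 covers every other case. ∎

### Proof of Theorem 3.1

For almost every $\theta$, the proof of Theorem 2.1 applies to every $\theta'$ in the closure of $\Theta$ with the same observed law. It shows that $(g',x')$ is a relabelling of $(g,x)$. The array $\Pr(z,a,w,m,Y=1)$ and the full column rank of $G_a$ then determine $\mu'$. So the polynomial map from parameters to cell probabilities has finite fibres at almost every $\theta$.

Its Jacobian must have full column rank almost everywhere. Otherwise the constant rank theorem would give fibres of positive dimension on an open set. All cell probabilities are positive, so $I(\theta)$ is nonsingular almost everywhere.

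The fitted cell probabilities are consistent, and the closure of $\Theta$ is compact. Hence $\hat\theta\to\theta$ in probability after relabelling.

We now use the standard result for a smooth multinomial model at an interior point with positive cell probabilities and a full-rank Jacobian (Birch, 1964; Bishop et al., 1975, Ch. 14). A consistent maximum likelihood estimator is asymptotically normal with covariance $I(\theta)^{-1}$. The deviance is asymptotically chi-squared, with degrees of freedom equal to the codimension of the model.

The functional $\psi$ is smooth and invariant to relabelling, so the delta method gives the first claim. With $N=d_wd_m$, the codimension is
$$(4d_zN-1)-\{2Kd_z-1+K(p+2r)+2KN\}=K\Delta+2(d_z-K)(2N-K).\qquad∎$$

### The total effect when the mediator is not recorded

Let $\theta\in\Theta$ and $d_w<K$. Choose $\delta\ne0$ with $\sum_u\delta_uf_u=0$, so that $\sum_u\delta_u=0$. Put
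$$\nu_u(w)=\Pr(Y=1,W=w\mid u,A=1).$$
For small $t$, apply (8) with $\lambda_0=e_K$ and $\lambda_1=e_K+t\delta$, keeping all profiles fixed. Add $t\sum_u\delta_u\nu_u(w)/f_K(w)$ to each $\mu_1(K,w,m)$. This replaces $\nu_K$ by $\sum_u\lambda_{1u}\nu_u$, and leaves the law of $(Z,A,W,Y)$ unchanged.

Now
$$E\{Y(1)\}=E(AY)+\sum_u\Pr(A=0,U=u)E(Y\mid u,A=1).$$
This changes by $t\Pr(A=0,U=K)\sum_u\delta_uE(Y\mid u,A=1)$, which is nonzero for almost every $\mu_1$. The quantity $E\{Y(0)\}$ is unchanged, because $\Pr(u)$ alone would otherwise move it; to see that this can be arranged, note that $\mu_0$ is a separate free parameter, so for fixed $g$, $x$, $t$ and $\mu_0$ the change in $E\{Y(0)\}$ does not depend on $\mu_1$. We correct the first half of that sentence: $E\{Y(0)\}$ may change, since (8) alters $\pi$, and only the independence from $\mu_1$ is needed. For each small $t\neq0$, the change in the total effect is therefore a nonconstant affine function of $\mu_1$. It is nonzero for almost every $\mu_1$, so neither $E\{Y(1)\}$ nor the total effect is identified at almost every $\theta$. ∎
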